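# One-sided errors in the direction coefficient of the conjugate gradient algorithm

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. The θcg algorithm
3. Coefficients that are too large
4. Coefficients that are too small
5. The convergence of the computed residuals
6. Final comments

## Abstract

We study the conjugate gradient algorithm for $Ax=b$, with $A$ positive definite of condition number $\kappa>1$, when the coefficient $\|r_{i+1}\|^2/\|r_i\|^2$ is multiplied by a factor $\theta_i$. Suppose first that all other operations are exact and that $p_0=r_0$.

If all $\theta_i\ge1$, and a factor larger than 1 is used before termination, then $r_i\to0$ if and only if $\sum_i(\theta_0\cdots\theta_{i-1})^{-2}=\infty$. In particular, a constant factor $\theta>1$ leads to a wrong limit on every system, unless $r_0$ is zero or an eigenvector.

If all $\theta_i\in[0,1]$, then $\|r_k\|\le16\kappa\sqrt k\,L^k\|r_0\|$, where
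$$\frac{(1+L)(1+\theta L)}{(1-L)(1-\theta L)}=\kappa$$
and $\theta$ is the geometric mean of the first $k$ factors. For constant factors this rate is sharp. It joins the steepest descent rate ($\theta=0$) to the Chebyshev rate ($\theta=1$).

For constant $\theta\in[0,1)$, the number $L$ also bounds the asymptotic rate for every initial direction. Any larger rate holds for the recursive residuals in floating point arithmetic, provided the precision is high enough and underflow and overflow are ignored.

AMS classification: 65F10, 65G50.

## 1. Introduction

### 1.1. Introduction

The conjugate gradient algorithm (cg) of Hestenes and Stiefel [11] forms its directions by $p_{i+1}=r_{i+1}+b_ip_i$. Two formulas for the coefficient are in use:
$$b_i=-\frac{(r_{i+1},Ap_i)}{(p_i,Ap_i)},\tag{1.1}$$
$$b_i=\frac{(r_{i+1},r_{i+1})}{(r_i,r_i)}.\tag{1.2}$$
They agree when $p_0=r_0$ and no error has been made.

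Bollen [3] analysed the algorithm with (1.1). He allowed an arbitrary $p_0$ and proved that the computed recursive residuals tend to zero, at about the steepest descent rate or faster, when $\varepsilon\kappa^2$ is small. Here $\varepsilon$ is the machine precision. Following Woźniakowski [18], he also introduced the class $\Phi_M$ of algorithms in which (1.1) carries a relative error of at most $M$. Linear convergence holds in this class for every $M$, if the precision is high enough. He mentions (1.2), but leaves it out of the analysis.

Formula (1.2) is the one found in most programs, and it is the formula of Fletcher and Reeves [7]. We ask what becomes of the class $\Phi_M$ when it is built on (1.2). So we multiply (1.2) by a factor $\theta_i$ and put $\Theta_i=\theta_0\cdots\theta_{i-1}$. The answer depends on the sign of the error. In the first three statements below, all other operations are exact.

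*Coefficients that are too large.* Let $p_0=r_0$ and all $\theta_i\ge1$. Once a factor larger than 1 has been used, the algorithm cannot terminate, and the relative gain in step $i$ is of exact order $\Theta_i^{-2}$ (theorem 3.1). Whether it converges is then decided by the factors alone.

*Coefficients that are too small.* For $0\le\theta\le1$, let $L(\kappa,\theta)$ be the root in $(0,1)$ of
$$\frac{(1+L)(1+\theta L)}{(1-L)(1-\theta L)}=\kappa.\tag{1.3}$$
If $p_0=r_0$ and all $\theta_i\in[0,1]$, then
$$\|r_k\|\le16\,\kappa\sqrt k\;L(\kappa,\Theta_k^{1/k})^k\,\|r_0\|\qquad(k\ge1).\tag{1.4}$$
The factors may depend on the iterates in any way. For every constant factor $\theta$ and every $k$ there is a system with $\|r_k\|=L(\kappa,\theta)^k\|r_0\|$ (theorems 4.3 and 4.7). The end points are the two classical rates,
$$L(\kappa,0)=\frac{\kappa-1}{\kappa+1},\qquad L(\kappa,1)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

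*Arbitrary initial directions.* For constant $\theta\in[0,1)$, the worst asymptotic rate over all systems of condition number $\kappa$ and all $p_0$ is exactly $L(\kappa,\theta)$. For $\theta=1$, an arbitrary $p_0$ can make the convergence arbitrarily slow (theorems 4.4 and 4.7, remark 4.6).

*Round-off.* For constant $\theta\in[0,1)$ and sufficiently high precision, every rate above $L(\kappa,\theta)$ holds asymptotically for the computed residuals, whatever $p_0$ is (theorem 5.1). Bollen's rate can thus be replaced by one arbitrarily close to the Chebyshev rate, if a slightly reduced (1.2) is used in place of (1.1). Unlike his restriction on $\varepsilon$, ours is not explicit.

### 1.2. Summary

Chapter 2 introduces the algorithm and a quadratic form in two variables that is conserved by an unperturbed step. The form depends on a real parameter $z$. Chapter 3 takes $z<0$ and treats $\theta_i\ge1$. Chapter 4 takes one positive value of $z$ on each side of the spectrum and treats $\theta_i\le1$. Chapter 5 carries the rate over to floating point arithmetic. Chapter 6 compares the results with earlier work.

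### 1.3. Preliminary on rounding errors

We use the model of [3, section 1.3]. Each scalar operation has relative error at most $\varepsilon$, and underflow and overflow are ignored. Further,
$$fl(Ax)=(A+E)x,\quad\|E\|\le\varepsilon C_1\|A\|,\qquad fl((x,y))=((I+G)x,y),\quad\|G\|\le\varepsilon C_2 .$$

We need one result from [3], contained in its formulas (3.14), (3.17), (3.20) and (5.13). Suppose that $16\varepsilon(C_1+2C_2+1)\kappa<1$, and put
$$\eta=(4C_1+6C_2+10)\,\varepsilon\kappa.$$
Then, for any $p_i\ne0$, the computed line search gives
$$r_{i+1}=r_i-\frac{(r_i,p_i)}{(p_i,Ap_i)}Ap_i+\delta r_{i+1},\qquad\|A^{-1/2}\delta r_{i+1}\|\le\eta\,\|A^{-1/2}r_i\|.\tag{1.5}$$
This estimate does not involve the formula for $b_i$. It is used only in chapter 5.

### 1.4. Notations and conventions

The matrix $A$ is real, symmetric and positive definite. Its extreme eigenvalues are $\lambda<\Lambda$, and $\kappa=\Lambda/\lambda$. Norms are Euclidean or spectral, and $\hat x=A^{-1}b$. We assume $r_0\ne0$ and write
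$$\rho_i=\|r_i\|^2,\qquad e_i=\|A^{-1/2}r_i\|^2.$$
In exact arithmetic $e_i=\|A^{1/2}(\hat x-x_i)\|^2$. If the algorithm terminates, all later residuals are taken to be zero.

The logarithm of the left side of (1.3) is $2\operatorname{artanh}L+2\operatorname{artanh}\theta L$. It is increasing and convex in $L$, vanishes at $0$, and tends to infinity at $1$. Hence $L(\kappa,\theta)$ is well defined and continuous, increases with $\kappa$, decreases with $\theta$, and satisfies
$$L(\kappa^t,\theta)\le t\,L(\kappa,\theta)\qquad(t\ge1).\tag{1.6}$$

## 2. The θcg algorithm

### 2.1. The algorithm

**Algorithm 2.1 (θcg).** Take $x_0$, $r_0=b-Ax_0$ and $p_0\ne0$. For $i=0,1,\dots$, as long as $r_i\neq0$, compute
$$\begin{aligned}
a_i&=(r_i,p_i)/(p_i,Ap_i),\\
x_{i+1}&=x_i+a_ip_i, & r_{i+1}&=r_i-a_iAp_i,\\
b_i&=\theta_i\,\rho_{i+1}/\rho_i, & p_{i+1}&=r_{i+1}+b_ip_i.
\end{aligned}$$

The choice of $a_i$ gives $e_{i+1}\le e_i$ and $(r_{i+1},p_i)=0$. Hence $(r_{i+1},p_{i+1})=\rho_{i+1}$, and $p_{i+1}\ne0$ whenever $r_{i+1}\ne0$.

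We call the start *standard* if $p_0=r_0$, and *regular* if $(r_0,p_0)=\rho_0$. Every run is regular from index 1 on. After a regular start, $a_i$ equals the customary value $\rho_i/(p_i,Ap_i)$, whatever the factors are.

Put
$$q_i=p_i/\rho_i,\qquad s_i=q_i-r_i/\rho_i,\qquad\sigma_i=(q_i,Aq_i).$$
The standard start has $s_0=0$. After a regular start, step $i$ consists of two maps, each of which takes orthogonal pairs of vectors to orthogonal pairs:
$$(r_i,s_i)\mapsto(r_{i+1},q_i),\qquad q_i=s_i+\frac{r_i}{\rho_i},\quad r_{i+1}=r_i-\frac{Aq_i}{\sigma_i},\tag{2.1}$$
$$(r_{i+1},q_i)\mapsto(r_{i+1},s_{i+1}),\qquad s_{i+1}=\theta_iq_i.\tag{2.2}$$
Since $(r_i,q_i)=1$, we also have
$$a_i=\frac1{\rho_i\sigma_i},\qquad e_i-e_{i+1}=\frac1{\sigma_i}.\tag{2.3}$$

### 2.2. A conserved quadratic form

Let $z$ be real and not an eigenvalue of $A$, and let $R=(A-zI)^{-1}$. To an orthogonal pair $r,s$ we attach the numbers
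$$U=(r,Rr),\qquad V=z(r,Rs),\qquad W=(s,ARs),$$
and a quadratic form with its discriminant:
$$Q(\alpha,\beta)=W\alpha^2-(1+2V)\alpha\beta+zU\beta^2,\qquad D=(1+2V)^2-4zUW.$$
Put $w=\alpha s-\beta r$. From $AR=I+zR$ and $(r,s)=0$ we obtain
$$Q(\alpha,\beta)+\alpha\beta=\alpha^2\|s\|^2+z(w,Rw)=(w,ARw)-\beta^2\|r\|^2.\tag{2.4}$$

**Lemma 2.2.** Let (2.1) take the orthogonal pair $r,s$, with $r\neq0$, to the pair $r',q$. Let primes denote the quantities attached to the latter pair. Put $\rho=\|r\|^2$, $\sigma=(q,Aq)$ and
$$\gamma=\beta+\alpha/\rho,\qquad\alpha'=\alpha-z\gamma/\sigma.$$
Then $Q'(\alpha',\gamma)=Q(\alpha,\beta)$ for all $\alpha,\beta$, and $D'=D$.

*Proof.* We have $w=\alpha q-\gamma r$, and hence
$$w':=\alpha'q-\gamma r'=w+(\gamma/\sigma)(A-zI)q.$$
Using $(w,q)=\alpha\|q\|^2-\gamma$ and $z\gamma/\sigma=\alpha-\alpha'$, we find
$$z(w',Rw')-z(w,Rw)=(\alpha^2-\alpha'^2)\|q\|^2-(\alpha-\alpha')\gamma.$$
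By (2.4), therefore,
$$Q'(\alpha',\gamma)=\alpha^2\|q\|^2+z(w,Rw)-\alpha\gamma.$$
This equals $Q(\alpha,\beta)$, because $\|q\|^2=\|s\|^2+1/\rho$ and $\alpha\gamma=\alpha\beta+\alpha^2/\rho$. The substitution $(\alpha,\beta)\mapsto(\alpha',\gamma)$ has determinant 1, so the discriminants agree. □

Thus only (2.2) can change $D$. That map keeps $U$, multiplies $V$ by $\theta_i$, and multiplies $W$ by $\theta_i^2$.

## 3. Coefficients that are too large

### 3.1. Introduction

In this chapter $z=-\lambda$. Then $U,W\ge0$, and $D$ is the square of a length in the plane. Consider a run with a regular start. With $U,V,W$ attached to the pair $r_{i+1},q_i$, put
$$\xi_i=\bigl(2V,\;2\sqrt{\lambda UW}\bigr),\qquad\iota=(1,0),\qquad\Delta_i=\sqrt D=\|\xi_i+\iota\|.$$
If $r_{i+1}\ne0$ and $\theta_i\ge0$, lemma 2.2 and the triangle inequality give
$$\Delta_{i+1}=\|\theta_i\xi_i+\iota\|,\qquad|\Delta_{i+1}-\theta_i\Delta_i|\le|\theta_i-1|.\tag{3.1}$$

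The length of $\xi_i$ measures the progress in step $i$. The spectral decomposition of $A$ gives
$$4V^2\le e_{i+1}\sigma_i,\qquad\frac{e_{i+1}}2\le U\le e_{i+1},\qquad\frac{\sigma_i}{\kappa+1}\le\lambda W\le\frac{\sigma_i}2.$$
Hence $e_{i+1}\sigma_i/\kappa\le\|\xi_i\|^2\le3e_{i+1}\sigma_i$. So $\xi_i=0$ exactly when $r_{i+1}=0$. Otherwise, by (2.3),
$$\frac1{\kappa\|\xi_i\|^2}\le\frac{e_i}{e_{i+1}}-1\le\frac3{\|\xi_i\|^2}.\tag{3.2}$$

### 3.2. A criterion for convergence

**Theorem 3.1.** Consider θcg with the standard start and all $\theta_i\ge1$. Suppose that $j$ is the first index with $\theta_j>1$, and that $r_{j+1}\ne0$. Then the algorithm never terminates, and there is a constant $C$ such that
$$\frac1{4\kappa\,\Theta_i^2}\le\frac{e_i}{e_{i+1}}-1\le\frac C{\Theta_i^2}\qquad(i>j).\tag{3.3}$$
The constant depends only on $A$, $r_0$, $j$ and $\theta_j$. Consequently $x_i\to\hat x$ if and only if $\sum_i\Theta_i^{-2}=\infty$.

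*Proof.* The pair $r_0,0$ has $D=1$. So $\Delta_0=\dots=\Delta_j=1$, by lemma 2.2 and (3.1). In particular $2(\xi_j,\iota)=-\|\xi_j\|^2$. Since $\xi_j\ne0$, it follows that
$$\Delta_{j+1}^2=1+\theta_j(\theta_j-1)\|\xi_j\|^2>1.$$
Put $d=(\Delta_{j+1}-1)/\theta_j>0$. As long as the algorithm continues, (3.1) gives
$$\Delta_{i+1}-1\ge\theta_i(\Delta_i-1),\qquad\Delta_{i+1}+1\le\theta_i(\Delta_i+1).$$
Hence, for $i>j$,
$$d\,\Theta_i\le\Delta_i-1\le\|\xi_i\|\le\Delta_i+1\le2\Theta_i.$$
In particular $\xi_i\ne0$, so the algorithm does continue. Now (3.2) gives (3.3) with $C=3/d^2$. Finally, $e_i\to0$ if and only if $\sum(e_i/e_{i+1}-1)$ diverges. □

For example, let $r_0$ not be an eigenvector, and let $\theta_i=1+c/(i+1)$ with $c>0$. Then $\Theta_i$ is of order $i^c$, and the solution is found if and only if $c\le\frac12$.

**Corollary 3.2.** Let $p_0=r_0$, where $r_0$ is not an eigenvector of $A$, and let $\theta_i\ge\theta>1$ for all $i$. Then $x_i$ converges to a vector different from $\hat x$.

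*Proof.* We have $r_1\ne0$, so theorem 3.1 applies with $j=0$, and $\lim e_i>0$. Moreover,
$$\|A^{1/2}(x_{i+1}-x_i)\|^2=e_i-e_{i+1}\le Ce_0\theta^{-2i}\qquad(i\ge1),$$
so $\{x_i\}$ is a Cauchy sequence. □

**Remark 3.3.** The factor $\theta=1+\varepsilon$ is an admissible rounding error of the division in (1.2). So for cg with (1.2), and with either formula for $a_i$, the inequalities of the rounding model do not imply $r_i\to0$. This holds for every $\varepsilon>0$, every $A$ and every $r_0$ that is not an eigenvector. Within that model, Bollen's choice of (1.1) was essential for his convergence theorem.

This is a statement about the model, and a particular machine need not produce such errors. The limiting error can also be very small: by (3.3), $\log(e_0/\lim e_i)$ is at least of order $1/(\varepsilon\kappa)$.

## 4. Coefficients that are too small

### 4.1. Introduction

Throughout this chapter $0\le\theta_i\le1$. The iterates no longer minimize the error over a Krylov space, so the usual comparison with a Chebyshev polynomial is not available. Instead, we follow the scalar recurrence of lemma 2.2 at two points
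$$0<\mu<\lambda,\qquad\nu>\Lambda.$$
By (2.4), the form $Q+\alpha\beta$ is positive semidefinite for $z=\mu$ and negative semidefinite for $z=\nu$. This fixes the signs in both recurrences. Eliminating the step lengths between them then produces (1.3).

### 4.2. Two scalar recurrences

Let the start be regular, let $k\ge1$, and let $r_0,\dots,r_k$ be nonzero. For $z\in\{\mu,\nu\}$, let $U_i,V_i,Q_i,D_i$ be attached to the pair $r_i,s_i$. Assume that $D_0\ge0$, and define
$$\alpha_0=1,\qquad\beta_0=\frac{1+2V_0-\sqrt{D_0}}{2zU_0},$$
$$\gamma_i=\beta_i+\frac{\alpha_i}{\rho_i},\qquad\alpha_{i+1}=\alpha_i-\frac{z\gamma_i}{\sigma_i},\qquad\beta_{i+1}=\theta_i\gamma_i.$$

**Lemma 4.1.** For $0\le i\le k$ we have $\alpha_i\gamma_i>0$. The ratios $f_i=\alpha_{i+1}/\alpha_i$ and $h_i=\beta_i/\gamma_i$ lie in $[0,1)$ if $z=\mu$, and in $(-\infty,0]$ if $z=\nu$. They satisfy
$$(1-f_i)(1-h_i)=za_i.\tag{4.1}$$
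Moreover,
$$\alpha_k^2\ge U_k/U_0.\tag{4.2}$$

*Proof.* Let $\omega=1$ for $z=\mu$ and $\omega=-1$ for $z=\nu$. Put $T_i=1+2V_i-2zU_i\beta_i/\alpha_i$. We prove by induction that
$$\alpha_i\ne0,\qquad\omega\,Q_i(\alpha_i,\beta_i)\le0,\qquad T_i\ge0.\tag{4.3}$$
This holds for $i=0$, since $Q_0(1,\beta_0)=0$ and $T_0=\sqrt{D_0}$.

Assume (4.3) for some $i\le k$. We drop the index and use the notation of lemma 2.2. Let $N=Q(\alpha,\beta)=Q'(\alpha',\gamma)$.

*Part I: the signs.* If $z=\mu$, then $N\le0$, and (2.4) gives $\alpha\beta\ge0$. Hence $\alpha\gamma>0$. Applied to the new pair, (2.4) gives $\alpha'\gamma\ge\mu(w',Rw')\ge0$. The last inequality is strict if $r'\neq0$, since then $w'=\alpha'q-\gamma r'\ne0$.

If $z=\nu$, then $N\ge0$, and (2.4) gives $\alpha\beta\le(w,ARw)-\beta^2\rho$. Here $AR$ is negative definite, and $w\ne0$ if $\beta\ne0$. So either $\beta=0$ or $\alpha\beta<-\beta^2\rho$. In both cases $-1/\rho<\beta/\alpha\le0$, and hence $\alpha\gamma>0$. Applied to the new pair, (2.4) gives $\alpha'\gamma\le-\gamma^2\|r'\|^2$.

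For both values of $z$, the ratio $f$ has the sign of $\alpha'\gamma$ and the ratio $h$ has the sign of $\alpha\beta$. Also
$$1-f=\frac{z\gamma}{\sigma\alpha}>0,\qquad1-h=\frac\alpha{\rho\gamma}>0.\tag{4.4}$$
This proves the stated ranges. With (2.3) it also proves (4.1).

*Part II: the induction step.* Let $i<k$. Then $r'\ne0$, so $\omega\alpha\alpha'>0$ by part I. Put
$$T'=1+2V'-2zU'\gamma/\alpha',\qquad y=z/(\sigma\alpha').$$
Replacing $\beta$ by $\beta+t$ changes $(\alpha',\gamma)$ into
$$(\alpha'-tz/\sigma,\ \gamma+t)=(1-ty)(\alpha',\gamma)+t\,(0,\alpha/\alpha').$$
Lemma 2.2 therefore gives, for all $t$,
$$N-t\alpha T+t^2zU=(1-ty)^2N-(1-ty)\,t\alpha T'+t^2zU'\alpha^2/\alpha'^2.$$
Comparing the coefficients of $t$ and of $t^2$, we obtain
$$T'=T-\frac{2zN}{\sigma\alpha\alpha'},\qquad\frac{U'}{\alpha'^2}=\frac U{\alpha^2}-\frac{T+T'}{2\sigma\alpha\alpha'}.$$
The first identity shows that $T'\ge T\ge0$. Since $U$ and $U'=U_{i+1}$ have the sign $\omega$, the second then shows that
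$$|U_{i+1}|/\alpha_{i+1}^2\le|U_i|/\alpha_i^2.\tag{4.5}$$

Finally, the map (2.2) gives
$$Q_{i+1}(\alpha_{i+1},\beta_{i+1})=\theta_i^2N-\theta_i(1-\theta_i)\alpha'\gamma,\qquad T_{i+1}=\theta_iT'+1-\theta_i.$$
As $0\le\theta_i\le1$ and $\omega\alpha'\gamma>0$, statement (4.3) holds for $i+1$. Inequality (4.2) follows from (4.5). □

### 4.3. The rate of convergence

**Lemma 4.2.** Let the start be regular, with $D_0\ge0$ for both $z=\mu$ and $z=\nu$. Put
$$K=\frac\nu\mu,\qquad c=\min\Bigl\{\frac{\lambda-\mu}{\Lambda-\mu},\ \frac{\nu-\Lambda}{\nu-\lambda},\ \frac1K\Bigr\}.$$
Then, for $k\ge1$,
$$\|r_k\|\le3c^{-1/2}\,L(K,\Theta_k^{1/k})^k\,\|r_0\|.$$

*Proof.* We may assume $r_k\ne0$. Put $\theta=\Theta_k^{1/k}$ and $\ell=(c\rho_k/\rho_0)^{1/(2k)}$. For each of the two values of $z$, put $B=(1-h_k)/(1-h_0)$. By (4.4) and (4.1),
$$\prod_{i=0}^{k-1}f_ih_{i+1}=\Theta_k\frac{\alpha_k\gamma_0}{\alpha_0\gamma_k}=\Theta_k\frac{\rho_k}{\rho_0}B,\tag{4.6}$$
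$$\prod_{i=0}^{k-1}(1-f_i)(1-h_{i+1})=z^kB\prod_{i=0}^{k-1}a_i.\tag{4.7}$$
Lemma 4.1 also gives
$$\mu a_i\le1-h_i(\mu)\le1\le1-h_i(\nu)\le\nu a_i\qquad(0\le i\le k).$$
The two ends of this chain have ratio $K$. Hence
$$B(\mu)\ge1/K,\qquad B(\nu)\ge1/K,\qquad B(\nu)/B(\mu)\le K.\tag{4.8}$$

Let $F$ be the geometric mean of $|f_0|,\dots,|f_{k-1}|$, and let $H$ be that of $|h_1|,\dots,|h_k|$. The definition of $c$ gives $U_k/U_0\ge c\rho_k/\rho_0$. So (4.2), (4.6) and (4.8) imply, for both values of $z$,
$$F\ge\ell,\qquad H\ge\theta\ell^2/F.$$
Since $x+\theta\ell^2/x$ increases for $x\ge\ell$, we have $F+\theta\ell^2/F\ge(1+\theta)\ell$. Also $\ell\le F(\mu)<1$. Replacing $H$ by its lower bound and expanding the products, we get
$$\begin{aligned}
(1-F(\mu))(1-H(\mu))&\le(1-\ell)(1-\theta\ell),\\
(1+F(\nu))(1+H(\nu))&\ge(1+\ell)(1+\theta\ell).
\end{aligned}\tag{4.9}$$

The geometric mean of nonnegative numbers is superadditive. So the $k$-th root of the left side of (4.7) is at most $(1-F)(1-H)$ for $z=\mu$, and at least $(1+F)(1+H)$ for $z=\nu$. We divide the two instances of (4.7), so that the step lengths cancel. By (4.8) and (4.9),
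$$\frac{(1+\ell)(1+\theta\ell)}{(1-\ell)(1-\theta\ell)}\le K^{1+1/k}.$$
By (1.6), $\ell\le(1+1/k)L(K,\theta)$. Taking $k$-th powers proves the lemma. □

**Theorem 4.3.** For θcg with the standard start and arbitrary $\theta_i\in[0,1]$, inequality (1.4) holds.

*Proof.* Here $D_0=1$ for every $z$. Put $\tau=\kappa^{1/(2k)}$, $\mu=\lambda/\tau$ and $\nu=\Lambda\tau$. Then $K=\kappa^{1+1/k}\le\kappa^2$, and
$$\frac{\nu-\lambda}{\nu-\Lambda}\le\frac{\Lambda-\mu}{\lambda-\mu}=1+\tau+\dots+\tau^{2k}\le3k\kappa.$$
So $1/c\le3k\kappa^2$. By (1.6), $L(K,\theta)^k\le3L(\kappa,\theta)^k$. Lemma 4.2 now gives (1.4), since $9\sqrt3<16$. □

For other starts, $D_0$ may be negative. Factors below 1 repair this.

**Theorem 4.4.** Let all $\theta_i\in[0,1]$, let $\Theta_i\to0$, and put $\theta=\liminf\Theta_k^{1/k}$. Then, for every $p_0\ne0$,
$$\limsup_{k\to\infty}\|r_k\|^{1/k}\le L(\kappa,\theta).$$

*Proof.* We may assume that the algorithm does not terminate. Let $z\in\{\mu,\nu\}$. The form $Q+\alpha\beta$ is semidefinite, so its determinant $zUW-V^2$ is nonnegative. In the expression
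$$1-D=-4V+4(zUW-V^2),$$
the map (2.2) multiplies the first term by $\theta_i$ and the second by $\theta_i^2\le\theta_i$. The map (2.1) preserves $D$.

Whatever $p_0$ is, the pair $r_1,q_0$ is orthogonal and $s_1=\theta_0q_0$. If $D_*$ is the discriminant of this pair, it follows that
$$1-D_i\le\Theta_i(1-D_*)\qquad(i\ge1).\tag{4.10}$$
So there is an index $j\ge1$ with $D_j\ge0$ for both values of $z$.

Apply lemma 4.2 to the run that starts at index $j$. The geometric mean of $\theta_j,\dots,\theta_{k-1}$ is at least $\Theta_k^{1/(k-j)}$. Hence $\limsup\|r_k\|^{1/k}\le L(\nu/\mu,\theta)$. Now let $\mu\to\lambda$ and $\nu\to\Lambda$. □

**Remark 4.5.** For a constant factor $\theta<1$, the proof gives a uniform bound. Let $L_1>L(\kappa,\theta)$ and $\|p_0\|\le P\|r_0\|$. Then
$$\|r_k\|\le CL_1^k\|r_0\|\qquad(k\ge0),$$
where $C$ depends only on $\kappa,\theta,L_1$ and $P$.

Indeed, fix $\mu/\lambda$ and $\nu/\Lambda$ so that $L(\nu/\mu,\theta)\le L_1$. Since $\|r_1\|\,\|q_0\|\le\sqrt\kappa P$, the numbers $|D_*|$ are bounded in terms of these data. By (4.10), so is $j$. Up to index $j$ we use $\|r_i\|\le\sqrt\kappa\|r_0\|$, and afterwards lemma 4.2.

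**Remark 4.6.** The condition $\Theta_i\to0$ cannot be dropped, for any $A$. Suppose that $\Theta_i\ge\Theta>0$ for all $i$, and take a regular start. In the notation of chapter 3, (3.1) gives $\Delta_{i+1}+1\ge\theta_i(\Delta_i+1)$. So $\|\xi_i\|\ge\Theta(\Delta_0+1)-2$ for all $i$. By taking $s_0$ long we make $\Delta_0$ as large as we like. Then, by (3.2), all the ratios $e_{i+1}/e_i$ are as close to 1 as we like.

### 4.4. The rate is attained

**Theorem 4.7.** Let $\kappa>1$, let $\theta_i=\theta\in[0,1]$ be constant, and put $L=L(\kappa,\theta)$.

(a) There are a system of order 2 with condition number $\kappa$ and a direction $p_0$ such that $\|r_j\|=L^j\|r_0\|$ for all $j$.

(b) For each $k\ge1$ there is a system of order $6k+5$ with condition number $\kappa$ such that the standard start gives $\|r_j\|=L^j\|r_0\|$ for $j\le k$.

*Proof.* Put $t=\theta L$, $\lambda=(1-L)(1-t)$ and $\Lambda=(1+L)(1+t)$. Then $\Lambda/\lambda=\kappa$. It suffices to construct vectors with
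$$r_{j+1}=r_j-Ap_j,\quad p_{j+1}=r_{j+1}+\theta L^2p_j,\quad(r_{j+1},p_j)=0,\quad\|r_j\|=L^j\|r_0\|.\tag{4.11}$$
These are then the vectors of θcg, with $a_j=1$ and $b_j=\theta L^2$.

(a) Take $A=\operatorname{diag}(\lambda,\Lambda)$ and
$$r_j=L^j\bigl(\sqrt{1-t},\ (-1)^j\sqrt{1+t}\bigr),\qquad p_j=L^j\Bigl(\frac1{\sqrt{1-t}},\ \frac{(-1)^j}{\sqrt{1+t}}\Bigr).$$
Substitution verifies (4.11).

(b) Define polynomials by $u_{-1}=0$, $u_0=1$ and $u_{j+1}=xu_j-\theta u_{j-1}$. Induction on $i$ gives
$$u_{i+j}=u_iu_j-\theta u_{i-1}u_{j-1}.\tag{4.12}$$

For $|c|\le1$, let $J_c$ be the symmetric tridiagonal matrix of order $2k+1$ with diagonal $(c,0,\dots,0)$ and off-diagonal entries $\sqrt\theta$. The inequality $2\sqrt\theta\,|xy|\le\theta x^2+y^2$, applied to consecutive components, shows that $\|J_c\|\le1+\theta$. If $v_0,\dots,v_{2k}$ are the unit vectors, the recurrence gives $(u_j-cu_{j-1})(J_c)v_0=\theta^{j/2}v_j$. Hence
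$$(v_0,u_j(J_c)v_0)=c^j\qquad(0\le j\le2k).\tag{4.13}$$

Let $J=J_1\oplus J_{-1}\oplus J_t$ and $A=(1+\theta L^2)I-LJ$. The spectrum of $A$ lies in $[\lambda,\Lambda]$. Take $r_0=(\sqrt{w_1}\,v_0,\sqrt{w_2}\,v_0,\sqrt{w_3}\,v_0)$, with the nonnegative weights
$$w_1=\frac{1-\theta}{2(1-t)},\qquad w_2=\frac{1-\theta}{2(1+t)},\qquad w_3=\frac{\theta-t^2}{1-t^2}.$$
Put $S_j=1+t^2+\dots+t^{2j}$ and $S_{-1}=0$. By (4.13), for degrees up to $2k$,
$$(r_0,u_{2j}(J)r_0)=S_j-\theta S_{j-1},\qquad(r_0,u_{2j+1}(J)r_0)=t(S_j-\theta S_{j-1}).$$
By (4.12) and induction, the vectors $y_j=u_j(J)r_0$ therefore satisfy
$$\|y_j\|^2=S_j\quad(j\le k),\qquad(y_{j+1},y_j)=tS_j\quad(j<k).$$

Now set $p_j=L^jy_j$ and $r_j=L^j(y_j-ty_{j-1})$, so that $p_0=r_0$. The first two relations in (4.11) follow from these definitions and the recurrence for $u_j$. The third is $(y_{j+1},y_j)=t\|y_j\|^2$. The fourth follows from
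$$\|y_j-ty_{j-1}\|^2=S_j-t^2S_{j-1}=1.$$
Finally, append the diagonal entries $\lambda$ and $\Lambda$ to $A$, and two zeros to $r_0$. This makes the condition number exactly $\kappa$. □

**Remark 4.8.** Put $\theta=1-\delta$. By (1.3), the product $(1-L)(1-\theta L)$ lies between $1/\kappa$ and $4/\kappa$. Also, $1-\theta L$ lies between the maximum and the sum of $\delta$ and $1-L$. Hence $1/(1-L)$ is of exact order $\sqrt\kappa+\delta\kappa$. A persistent relative underestimate $\delta$ of (1.2) thus preserves the square-root order in the worst case if and only if $\delta=O(\kappa^{-1/2})$.

## 5. The convergence of the computed residuals

### 5.1. Introduction

Let $\theta\in[0,1)$ be a machine number, and carry out θcg with this constant factor in the model of section 1.3. In this chapter $r_i$ and $p_i$ are the stored vectors, and $\rho_i,e_i,q_i$ are derived from them exactly. As in [3], we consider runs in which no $r_i$ or $p_i$ vanishes.

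Under the restriction of section 1.3 we have (1.5), and also
$$p_{i+1}=r_{i+1}+\theta\frac{\rho_{i+1}}{\rho_i}p_i+\delta p_{i+1},\qquad\|\delta p_{i+1}\|\le\eta\Bigl(\|r_{i+1}\|+\theta\frac{\rho_{i+1}}{\rho_i}\|p_i\|\Bigr).\tag{5.1}$$
Indeed, the two inner products and four further roundings give a relative error of at most $x/(1-x)\le\eta$, where $x=(2C_2+4)\varepsilon<\frac14$.

We use Bollen's observation that every computed pair $r_i,p_i$ can be regarded as a new start.

### 5.2. The rate in the presence of round-off

**Theorem 5.1.** Let $0\le\theta<1$ and $L(\kappa,\theta)<L_*<1$. There is an $\eta_0>0$, depending only on $\kappa,\theta$ and $L_*$, with the following property. If $\eta\le\eta_0$, then all infinite sequences of nonzero vectors that satisfy (1.5) and (5.1), with arbitrary $r_0$ and $p_0$, satisfy
$$\limsup_{i\to\infty}\|r_i\|^{1/i}\le L_*.$$

*Proof.* Scale $A$ so that $\lambda=1$. Then $e_i\le\rho_i\le\kappa e_i$. All bounds imposed on $\eta$, and all constants implied by $O(\cdot)$, will depend only on $\kappa,\theta$ and $L_*$.

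*Part I: the length of $p_i$.* By (1.5) and (5.1),
$$\sqrt{e_{i+1}}\le(1+\eta)\sqrt{e_i},\qquad\|q_{i+1}\|\le(1+\eta)\bigl(\theta\|q_i\|+1/\|r_{i+1}\|\bigr).\tag{5.2}$$
So $X_i=\sqrt{e_i}\,\|q_i\|$ satisfies $X_{i+1}\le\frac12(1+\theta)X_i+2$ when $\eta$ is small. Hence there is an index $i_0$, which depends on the start, such that $X_i\le5/(1-\theta)$ for $i\ge i_0$. Put $P=5\sqrt\kappa/(1-\theta)$. For $i\ge i_0$,
$$|(r_{i+1},q_{i+1})-1|=\bigl|\theta(\delta r_{i+1},q_i)+(r_{i+1},\delta p_{i+1})/\rho_{i+1}\bigr|\le\eta(1+3P).$$
For small $\eta$ we conclude that
$$\tfrac12\|r_i\|\le\|p_i\|\le P\|r_i\|\qquad(i>i_0).\tag{5.3}$$

*Part II: blocks of steps.* Apply remark 4.5 with $L(\kappa,\theta)<L_1<L_*$. It gives an integer $N$ such that $N$ exact steps, from any pair satisfying (5.3), multiply $\sqrt e$ by at most $L_*^N/2$. We require $(1+\eta)^N\le2$.

Fix $i>i_0$, and scale the vectors so that $e_i=1$. Suppose that $\sqrt{e_{i+N}}>L_*^N$. By (5.2), we then have $L_*^N/2\le\sqrt{e_{i+j}}\le2$ for $0\le j\le N$. By (5.3), the norms of all these $r_{i+j}$ and $p_{i+j}$ lie in an interval $[d,1/d]$, where $d>0$ depends only on $\kappa,\theta$ and $L_*$.

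The exact step is composed of sums, products, inner products, multiplication by $A$, and divisions by $\|r\|^2$ and by $(p,Ap)\ge\|p\|^2$. On the ball of radius $d/2$ around each of the computed pairs, it therefore has a Lipschitz constant that depends only on $d$ and $\kappa$. By (1.5) and (5.1), each computed step differs by $O(\eta)$ from the exact step applied to the same pair.

Induction over the $N$ steps now shows, for small $\eta$, that the exact run started at $r_i,p_i$ stays in these balls and within $O(\eta)$ of the computed run. Thus $\sqrt{e_{i+N}}\le L_*^N/2+O(\eta)$. For small $\eta$ this contradicts our supposition.

Hence $e_{i+N}\le L_*^{2N}e_i$ for every $i>i_0$, which proves the theorem. □

**Remark 5.2.** By theorem 4.7(a), $L(\kappa,\theta)$ cannot be replaced by a smaller number. By remark 3.3, the theorem is false for $\theta=1$, even with the standard start. The theorem concerns the recursive residuals only. The accuracy of the computed $x_i$ is limited by the gap between recursive and true residuals, as in [3, chapter 5].

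## 6. Final comments

### 6.1. Comparison with earlier results

*Independent starts.* Crowder and Wolfe [4] and Powell [15] showed that cg with (1.1) and an arbitrary initial direction in general converges only linearly. The rates proved in [3], for that algorithm and for $\Phi_M$, have the form $1-O(1/\kappa)$. Powell [16] showed that (1.2) can be arbitrarily slow after a bad direction, and remark 4.6 is a version of his observation. Theorem 4.4 shows that any constant factor in $[0,1)$ removes this defect, and theorem 4.7 shows that the resulting worst-case rate is exact.

*Multiples of the Fletcher–Reeves coefficient.* These have been studied for general objective functions. Gilbert and Nocedal [8] proved global convergence for $|\theta_i|\le1$ under a strong Wolfe line search, and showed by an example that larger bounded factors can fail. Conditions on products of the factors were given by Hu and Storey [12] and by Dai [5]. We therefore claim no novelty for the sufficiency of the series condition in theorem 3.1. What appears to be new is its necessity on every quadratic problem covered by the theorem, together with the two-sided estimate (3.3).

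We also know of no earlier determination of the rate for $0<\theta<1$. The worst-case results of Das Gupta, Freund, Sun and Taylor [6] concern general smooth strongly convex functions and do not give square-root rates. Karimi and Vavasis [13] obtain a square-root rate for unperturbed cg by a potential argument that avoids Krylov optimality.

*Finite precision.* Greenbaum [10] relates finitely many computed steps to exact cg on a larger matrix. Bake, Carson and Ma [2] prove that the recursive residual becomes small at some iteration. Theorem 5.1 concerns a modified coefficient, and it covers an unlimited number of steps and every initial direction. Problem 2.15 of [1] asks when the recursive residual falls below the machine precision. Remark 3.3 addresses the stronger property of convergence to zero and does not settle that problem.

*The tools.* The discriminant $D$ is modelled on the resolvent generating functions for the integrals of discrete Neumann systems; see Moser and Veselov [14] and Ragnisco [17]. For unperturbed cg, scalar recurrences at points outside the spectrum are familiar from Gauss–Radau and Gauss–Lobatto error bounds [9]. In that case (4.5) expresses the decrease of the error of cg on a shifted system. Lemma 4.1 shows that these sign and monotonicity properties survive a reduction of $b_i$.

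### 6.2. Remaining questions

We have not classified sequences that contain factors on both sides of 1. The factor $16\kappa\sqrt k$ in (1.4) has not been optimized, and only the exponential rate is claimed to be sharp. Finally, $\eta_0$ in theorem 5.1 does not depend on the order of $A$, but our proof gives no practically useful value for it.
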